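# Worst Case Errors in Linear Approximation of Perceptrons: A Proof by Random Stripes

Claude

*Autonomous unpublished manuscript*

**Abstract**—An elementary proof is given of the Kůrková–Sanguineti lower bound on the Kolmogorov width of the set of characteristic functions of half-spaces. For all positive integers $d$ and $n$, every $n$-dimensional subspace of $L_2([0,1]^d)$ is shown to be at distance at least $1/(2\sqrt2\,d\lceil(2n)^{1/d}\rceil)$ from one such function. The proof rests on two facts: a pattern of parallel stripes is a finite signed sum of half-spaces, and a random such pattern has uncorrelated values on a grid. No trigonometric system, variation norm, or approximation theorem is used. A separate supplement, using the Fourier series of the square wave, gives the lower bound $1/(2\pi\sqrt d\,(2n)^{1/(2d)})$ on the same width.

**Index Terms**—Curse of dimensionality, half-spaces, Kolmogorov width, pairwise independence, perceptron networks.

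## Summary of Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | Norm and inner product of $L_2([0,1]^d)$. |
| $\Vert f-X\Vert$ | Distance from $f$ to the set $X$. |
| $d_n(G)$ | Kolmogorov $n$-width of $G$. |
| $B(G)$ | Closed convex hull of $G\cup-G$. |
| $\vartheta$ | Characteristic function of $[0,\infty)$. |
| $P_d(\psi)$ | Perceptrons on $[0,1]^d$ with activation $\psi$. |
| $H_d$ | $P_d(\vartheta)$, the characteristic functions of half-spaces. |
| $\mathbb E$ | Expectation over the weights and the bias. |

## I. Introduction

A network with adjustable hidden units can approximate some sets of multivariable functions far more economically than any fixed basis. Proving this requires a lower bound that holds for all linear subspaces of a given dimension.

Barron [1] obtained such a bound for sets defined by a condition on the Fourier transform. Kůrková and Sanguineti [2] developed his method into a general framework and applied it to the perceptrons themselves. Their main result [2, Theorem 2] is that, in $L_2([0,1]^d)$ and for all positive integers $d$ and $n$,

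$$
d_n(H_d)=d_n(B(H_d))\ \ge\ \frac{1}{4d\,\lceil(2n)^{1/d}\rceil}.\tag{1}
$$

The rounding disappears when $2n$ is a $d$th power. (The formulas were missing from my copy of [2], so the explicit expression in (1) is quoted from memory.)

Their proof starts from an orthogonal family of sinusoidal plane waves. It places these waves in a dilation of $B(H_d)$ by means of an approximation theorem for functions of bounded variation, and then estimates the widths of orthogonal sets with slowly decreasing norms.

Later proofs give more precise information with heavier tools. Siegel and Xu [3] found the exact order $n^{-1/(2d)}$ for fixed $d$ by constructing nearly orthogonal ridge functions. Wu and Long [4] treated the sphere through kernel eigenvalues and spherical harmonics.

The closest precedent for the present argument is due to Yehudai and Shamir [5]; see also [7]. For Gaussian inputs, they use a random oscillating plane wave that is a finite sum of ramp units, and show that it correlates weakly with every fixed function. That step depends on a Fourier-analytic estimate from [6].

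Here the plane wave is the stripe pattern $(-1)^{\lfloor v\cdot x+b\rfloor}$, and the correlation estimate follows from pairwise independence of its values on a grid. Random affine maps have this property in modular arithmetic, which is the principle behind the hashing of Carter and Wegman [8]. The result is (1), for all $d$ and $n$, with $2\sqrt2$ in place of $4$.

Section II fixes the terminology. **The complete proof of the lower bound consists of Proposition 1 in Section III and Theorem 1 in Section IV-A.** The rest of Section IV draws consequences, and Section V compares the argument with earlier ones.

## II. Preliminaries

### A. Worst Case Errors

Throughout, $d$ and $n$ are positive integers, and the ambient space is the real space $L_2([0,1]^d)$ with Lebesgue measure. The *Kolmogorov $n$-width* of a subset $G$ is

$$
d_n(G)=\inf_{\dim X=n}\ \sup_{g\in G}\|g-X\|,
$$

where $X$ runs over linear subspaces. For each such $X$, the map $f\mapsto\|f-X\|$ is a continuous seminorm. It therefore has the same supremum on $G$ as on $B(G)$, so $d_n(G)=d_n(B(G))$. In [2], $B(G)$ is called the unit ball in $G$-variation.

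### B. Perceptrons

For $\psi:\mathbb R\to\mathbb R$, let $P_d(\psi)$ be the set of functions $x\mapsto\psi(v\cdot x+b)$ on $[0,1]^d$, with $v\in\mathbb R^d$ and $b\in\mathbb R$. Put $H_d=P_d(\vartheta)$. Functions equal almost everywhere are identified, so $h\in H_d$ implies $1-h\in H_d$.

A bounded measurable function is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

## III. Distance of a Random Plane Wave From a Subspace

Only the square wave $\psi(t)=(-1)^{\lfloor t\rfloor}$ is needed for (1). The shape of the wave plays no role in the proof, so the proposition is stated for a general one.

**Proposition 1:** Let $\psi$ be a bounded Borel function of period $2$, with mean $0$ and mean square $1$ over a period, and let $r>0$. Choose $(v,b)$ uniformly from $[-r,r]^d\times[0,2]$, and put $f(x)=\psi(v\cdot x+b)$. Then, for every $n$-dimensional subspace $X$ of $L_2([0,1]^d)$,

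$$
\mathbb E\,\|f-X\|^2\ \ge\ 1-\frac{n}{r^d}.
$$

*Proof:* For $x,y\in\mathbb R^d$, the substitution $t=v\cdot y+b$ and periodicity give

$$
\mathbb E\,f(x)f(y)=\frac12\int_0^2\psi(t)\;\mathbb E\,\psi\big(t+v\cdot(x-y)\big)\,dt .
$$

This equals $1$ if $x=y$. It equals $0$ if $x-y$ is a nonzero point of the grid $\Lambda=r^{-1}\mathbb Z^d$. Indeed, some $x_i-y_i$ is then a nonzero integer multiple of $1/r$. As $v_i$ runs through $[-r,r]$, the argument $t+v\cdot(x-y)$ sweeps out a whole number of periods, so the inner expectation vanishes.

Let $\|g\|=1$, and extend $g$ by zero outside $[0,1]^d$. The translates of $C=[0,1/r)^d$ by $\Lambda$ tile $\mathbb R^d$, so

$$
\langle f,g\rangle=\int_C\ \sum_{z\in\Lambda}f(u+z)\,g(u+z)\,du ,
$$

where only finitely many $z$ contribute. Apply the Cauchy–Schwarz inequality on $C$ and take expectations. The cross terms vanish by the first paragraph, leaving

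$$
\mathbb E\,\langle f,g\rangle^2\le r^{-d}\int_C\mathbb E\Big(\sum_{z\in\Lambda}f(u+z)g(u+z)\Big)^2du
=r^{-d}\int_C\sum_{z\in\Lambda}g(u+z)^2\,du=r^{-d}.
$$

If $g_1,\dots,g_n$ is an orthonormal basis of $X$, then

$$
\mathbb E\,\|f-X\|^2=\mathbb E\,\|f\|^2-\sum_{j=1}^n\mathbb E\,\langle f,g_j\rangle^2\ge1-\frac n{r^d}.\qquad\blacksquare
$$

## IV. Lower Bounds for Perceptrons

### A. Half-Spaces

By Proposition 1, some stripe pattern is far from a given subspace. One of the half-spaces that make up the pattern must then be far from it too.

**Theorem 1:** Let $d$ and $n$ be positive integers, and let $r=\lceil(2n)^{1/d}\rceil$. For every $n$-dimensional subspace $X$ of $L_2([0,1]^d)$, there is $h\in H_d$ with

$$
\|h-X\|\ \ge\ \frac1{2\sqrt2\,dr}.
$$

Consequently, $d_n(H_d)=d_n(B(H_d))\ge1/(2\sqrt2\,dr)$, and (1) holds.

*Proof:* Since $r^d\ge2n$, Proposition 1 gives $v\in[-r,r]^d$ and $b$ such that $f(x)=(-1)^{\lfloor v\cdot x+b\rfloor}$ satisfies $\|f-X\|\ge1/\sqrt2$.

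On the cube, $v\cdot x+b$ varies by at most $m=dr$. Its integer part therefore lies in $\{p,\dots,p+m\}$ for some integer $p$. With $h_j(x)=\vartheta(v\cdot x+b-p-j)$, we have

$$
(-1)^pf=(1-h_1)-h_1+2\sum_{j=2}^m(-1)^jh_j .\tag{2}
$$

This is a linear combination of elements of $H_d$, and the absolute values of its coefficients sum to $2m$. By the triangle inequality, one of these elements is at distance at least $\|f-X\|/(2m)\ge1/(2\sqrt2\,dr)$ from $X$. $\blacksquare$

The theorem exhibits a half-space meeting the bound, so it also gives [2, Corollary 4] without a compactness argument.

### B. Sigmoidal and Sine Activations

The bounds of [2, Corollary 5 and Proposition 12] follow as well.

**Corollary 1:** In $L_2([0,1]^d)$, for all positive integers $d$ and $n$:

i) for every sigmoidal $\sigma$,

$$
d_n(P_d(\sigma))\ge d_n(H_d)\ge\frac1{2\sqrt2\,d\lceil(2n)^{1/d}\rceil};
$$

ii) $d_n(P_d(\sin))\ge1/\sqrt2$.

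*Proof:* i) As $k\to\infty$, the functions $\sigma\big(k(v\cdot x+b)+\sqrt k\big)$ converge pointwise and boundedly to $\vartheta(v\cdot x+b)$. Thus $H_d$ lies in the $L_2$ closure of $P_d(\sigma)$, and Theorem 1 applies.

ii) Take $\psi(t)=\sqrt2\sin\pi t$ in Proposition 1 and let $r\to\infty$. $\blacksquare$

For the comparison with networks, recall the Maurey–Jones–Barron estimate [1, Lemma 1]. If $G$ lies in the unit ball of a Hilbert space, then every element of $B(G)$ is at distance at most $n^{-1/2}$ from the set of linear combinations of $n$ elements of $G$.

Networks with $n$ Heaviside perceptrons have $n(d+2)$ parameters, and by this estimate their worst case error on $B(H_d)$ is at most $n^{-1/2}$. By Theorem 1, every subspace of dimension $n(d+2)$ has worst case error on $B(H_d)$ at least

$$
\frac1{2\sqrt2\,d\,\lceil(2n(d+2))^{1/d}\rceil}.
$$

### C. An Improved Rate

This subsection is not needed for (1). It shows that Proposition 1 also gives the exponent of [3], with an explicit constant. The stripes are now taken so wide that the pattern changes sign at most once across the cube, and the proposition is applied to its harmonics.

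**Theorem 2:** In $L_2([0,1]^d)$, for all positive integers $d$ and $n$,

$$
d_n(H_d)\ \ge\ \frac1{2\pi\sqrt d\,(2n)^{1/(2d)}}.
$$

*Proof:* Put $a=d(2n)^{1/d}$, and note that $a\ge2$. Fix an $n$-dimensional subspace $X$. Let $Q$ be the orthogonal projection onto $X^\perp$, and let $\delta=\sup_{h\in H_d}\|Qh\|$.

Choose $(v,b)$ uniformly from $[-1/d,1/d]^d\times[0,2]$, and put $f(x)=(-1)^{\lfloor v\cdot x+b\rfloor}$. Identity (2) now holds with $m=1$, so $\|Qf\|\le2\delta$.

The Fourier series of the square wave gives

$$
f=\sum_{k\ge1\text{ odd}}\frac{2\sqrt2}{\pi k}\,f_k,\qquad f_k(x)=\sqrt2\,\sin\big(\pi k(v\cdot x+b)\big).
$$

The series converges in mean square in $(x,v,b)$, because $v\cdot x+b$ is uniform modulo $2$. Hence $Q$, which acts in the variable $x$, may be applied termwise. Each $Qf_k$ has the form $A_k\cos\pi kb+B_k\sin\pi kb$, where $A_k$ and $B_k$ depend only on $(x,v)$. Integration in $b$ shows that these functions are mutually orthogonal. Therefore

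$$
4\delta^2\ \ge\ \mathbb E\,\|Qf\|^2=\sum_{k\ge1\text{ odd}}\frac8{\pi^2k^2}\,\mathbb E\,\|Qf_k\|^2 .
$$

The vector $kv$ is uniform on $[-k/d,k/d]^d$, and $kb$ is independent of it and uniform modulo $2$. Proposition 1, with $\psi(t)=\sqrt2\sin\pi t$ and $r=k/d$, thus gives $\mathbb E\|Qf_k\|^2\ge1/2$ whenever $k\ge a$.

Let $K$ be the least odd integer with $K\ge a$. Then $K\le a+2\le2a$, and

$$
4\delta^2\ \ge\ \frac4{\pi^2}\sum_{k\ge K\text{ odd}}\frac1{k(k+2)}=\frac2{\pi^2K}\ \ge\ \frac1{\pi^2a}.\qquad\blacksquare
$$

By Corollary 1 i), the same bound holds for $P_d(\sigma)$ with any sigmoidal $\sigma$.

## V. Discussion

Like the proofs in [1], [2], and [5], the proof of Theorem 1 finds an oscillating plane wave far from the subspace and decomposes it into perceptrons. The simplification lies in how the wave is found.

In [1] and [2], waves with different *frequencies* must be orthogonal, which leads to sinusoids. A nonconstant sinusoid is not a finite combination of half-spaces. Even a condensed version of that argument therefore needs both a multivariable trigonometric system and a passage from sinusoids to step functions, by a limit or an integral representation. Square waves cannot simply be substituted, since those with frequency vectors $v$ and $3v$ are in general not orthogonal.

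Proposition 1 asks instead that the values at different *grid points* be uncorrelated. This holds for every periodic wave of mean zero, so the wave can be chosen to be a step function from the start. The estimates for orthogonal sets [2, Propositions 8 and 9, Corollary 3], together with the scaling and ordering of the sinusoids, are replaced by Proposition 1. The estimates for the variation of plane waves [2, Lemmas 1 and 2, Proposition 11], together with the external approximation theorem behind them, are replaced by the finite identity (2).

Several ingredients have a history beyond the work named in the Introduction. Bounding a width by a mean squared error goes back at least to Ismagilov [9] and is the starting point of [4]. Identity (2) is the familiar expression of parity through threshold gates, and differences of step functions are used for widths of one-parameter families in [10]. Randomly shifted square waves of random projections, and their Fourier expansions, appear in Boufounos's work on quantization [11]. What I have not found elsewhere is the use of pairwise independence on a grid to bound the width of $H_d$.
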